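\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Fnorm}[1]{\left\lVert#1\right\rVert_{\mathrm F}}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}

\title{Sample Complexity of Arbitrary Two-Copy and Multi-Copy Observables with Limited Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

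\begin{document}
\maketitle

\begin{abstract}
We study the cost of estimating \(\tr(W\rho^{\otimes t})\) without a joint measurement on \(t\) copies, for an arbitrary observable with \(\norm W\le1\) and an unknown state of dimension \(d\).
Classical shadows use \(O(d)\) copies at constant accuracy, and better bounds were known for observables with special structure.
We prove that every two-copy observable can be estimated to error \(\eps\) from
\[
\widetilde O\bigl(\sqrt d/\eps^2\bigr)
\]
adaptive single-copy measurements.
With an \(r\)-dimensional register in the two-copy reset model, the worst-case complexity at small constant error is \(\widetilde\Theta(\min\{\sqrt d,d/r\})\).
Purity is therefore a hardest two-copy observable at every memory size, up to logarithmic factors.
The main tool is a variational splitting of \(W\) into a part that a rotated pretty good measurement estimates in operator norm and a part that has small shadow variance.
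For every fixed \(t\), we also prove that the worst-case single-copy complexity lies between \(\Omega(d^{1-1/t})\) and \(\widetilde O(d^{1-1/(2t-1)})\).
The largest advantage of a \(t\)-copy measurement thus has exponent \(1-\Theta(1/t)\).
\end{abstract}

\section{Introduction}

Nonlinear properties of a quantum state \(\rho\) on \(\CC^d\) are usually accessed by measuring several copies together.
If \(W\) is an observable on \(t\) copies with \(\norm W\le1\), then \(O(\eps^{-2})\) joint measurements estimate \(\tr(W\rho^{\otimes t})\) to additive error \(\eps\), whatever the dimension.
Such expectations include the acceptance probability of every test on \(t\) copies.
Already for \(t=2\), they cover the SWAP test, the product test, and every event defined by a Bell measurement.

Purity is the example for which the cost of giving up joint measurements is best understood.
Suppose that only an \(r\)-dimensional register can be carried from the first copy of a pair to the second.
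Building on \citet{all} and \citet{gong}, \citet{source} showed that estimating \(\tr(\rho^2)\) then takes \(\Theta(R_{d,r}(\eps))\) copies, where
\begin{equation}\label{eq:rate}
R_{d,r}(\eps)=\max\left\{\eps^{-2},\min\left\{\sqrt d/\eps,\ d/(r\eps^2)\right\}\right\}.
\end{equation}
The \(\sqrt d\) upper bound counts collisions in a random basis, and it relies on the unitary invariance of the SWAP operator.
For a general \(W\), classical shadows give only \(O(d)\) at constant accuracy \citep{hkp}.
This leaves open whether Equation~\eqref{eq:rate} reflects the full value of quantum memory for a two-copy measurement, or whether another observable gains quadratically more.
The same question can be asked for each \(t\): how many single-copy measurements can one joint measurement be worth?

\subsection{Main Results}

\noindent\textbf{Two-copy observables.}
Our main result is that, at constant accuracy, no two-copy observable is substantially harder than purity.
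Theorem~\ref{thm:two-source} estimates \(\tr(W(\rho\otimes\sigma))\) for every bounded \(W\) and all mixed states \(\rho,\sigma\), using
\[
O\bigl(\sqrt d\,\log^6(2d)/\eps^2\bigr)
\]
adaptive single-copy measurements.
Here \(d\) is the dimension of the smaller system, and the other system can be arbitrarily large.
With an \(r\)-dimensional register, the worst-case complexity at small constant error is \(\widetilde\Theta(\min\{\sqrt d,d/r\})\) (Theorem~\ref{thm:complexity}).
In contrast to purity, general observables require adaptivity: nonadaptive protocols need \(\Omega(d)\) copies for some \(W\) (Proposition~\ref{prop:nonadaptive}).

\medskip
\noindent\textbf{Multi-copy observables.}
For each fixed \(t\) and constant accuracy, Theorem~\ref{thm:t-upper} estimates every \(t\)-copy observable from \(\widetilde O(d^{1-1/(2t-1)})\) single-copy measurements.
Hence a test on a constant number of copies cannot give a separation linear in \(d\).
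Conversely, Theorem~\ref{thm:t-lower} constructs a projector that requires \(\Omega(d^{1-1/t})\) copies under arbitrary adaptation.
For every \(t\ge4\), this is polynomially more than the cost of the moment \(\tr(\rho^t)\).
Table~\ref{tab:comparison} places these results beside earlier bounds.

\begin{table}[htbp]
\caption{Sample complexity at small constant error and fixed \(t\).
Adaptivity is allowed.
Lower bounds for a class of observables refer to its hardest member.}
\label{tab:comparison}
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Quantity}&\textbf{Memory}&\textbf{Reference}&\textbf{Sample complexity}\\
\midrule
\(\tr(\rho^2)\)&\(r\)&\citet{cgy,source}&\(\Theta(\min\{\sqrt d,d/r\})\)\\
\(\tr(X\rho^2)\), all \(X\)&none&\citet{du}&\(\Theta(\sqrt d)\)\\
\(\tr(W\rho^{\otimes2})\), all \(W\)&none&\citet{hkp}&\(O(d)\)\\
\(\tr(W\rho^{\otimes2})\), all \(W\)&\(r\)&\textbf{Theorem~\ref{thm:complexity}}&\(\widetilde\Theta(\min\{\sqrt d,d/r\})\)\\
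\midrule
\(\tr(\rho^t)\)&none&\citet{liu}&\(\Theta(d^{1-1/(1+\lceil\log_2t\rceil)})\)\\
\(\tr(W\rho^{\otimes t})\), all \(W\)&none&classical shadows&\(O(d)\)\\
\(\tr(W\rho^{\otimes t})\), all \(W\)&none&\textbf{Theorems~\ref{thm:t-upper} and~\ref{thm:t-lower}}&\(\widetilde O(d^{1-1/(2t-1)})\), \(\Omega(d^{1-1/t})\)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overview of Techniques}

\noindent\textbf{Two-copy observables.}
Write \(W[\sigma]\) for the operator on the first system obtained by inserting \(\sigma\) in the second.
A natural estimator forms a classical shadow of \(\rho\) from \(n\) copies, inserts it into \(W\), and measures the resulting observable on \(n\) copies of \(\sigma\).
Its variance is of order
\[
\frac1n+\frac d{n^2}+\frac{\Fnorm{W[\sigma]}^2}{n}.
\]
The first two terms are those of purity estimation.
The third is the obstacle.
The unknown operator \(W[\sigma]\) can have squared Frobenius norm \(d\), whereas we can afford only about \(\sqrt d\).
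Learning \(W[\sigma]\) by regression and subtracting the estimate leads to \(d^{2/3}\) copies.

To reach \(\sqrt d\), we fix a prior on \(\sigma\) and subtract from \(W\) the best approximation that can be estimated, with variance about \(k\), by measuring \(\sigma\) first.
The optimality conditions of this convex problem force the remainder \(R\) to satisfy \(\Fnorm{R[\sigma]}^2\lesssim d/k\), except for singular values above a constant.
The two costs balance near \(k=\sqrt d\).

These guarantees are averages over directions in the first system.
They do not suffice, because \(\rho\) can be correlated with \(\sigma\) and lie exactly in the bad directions.
We show that the measurement outcomes locate both the directions of high variance and the large singular values, and that these occupy a small fraction of the space.
Removing them gives bounds in operator norm, which hold for every \(\rho\).
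A recursion treats the removed subspaces, and the minimax theorem eliminates the prior.

\medskip
\noindent\textbf{Multi-copy observables.}
For the upper bound, we learn all partial contractions of \(W\) with \(\rho\), in order of size, and subtract them.
What remains has small variance when shadows replace \(t-1\) of the copies.
For the lower bound, we take \(d\) random subspaces of dimension about \(d^{1-1/t}\).
Their \(t\)-th tensor powers span a small part of the \(t\)-copy space, so a joint measurement detects them.
Every single vector, however, has nearly typical overlap with almost all of the subspaces.

\subsection{Related Work}

\noindent\textbf{Purity and distributed estimation.}
\citet{cchl} proved the \(\Omega(\sqrt d)\) bound for single-copy purity testing, and \citet{cgy} obtained its memory tradeoff.
The lower bound in our Theorem~\ref{thm:complexity} is that of \citet{source}, which we use as a black box.
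\citet{all} settled the distributed estimation of \(\tr(\rho\sigma)\) and raised the problem of a general bipartite \(W\).
\citet{as} treated quantities \(|\langle\psi|M|\phi\rangle|^2\) for pure states.
Our protocol uses local measurements and classical communication, so it also applies in the distributed setting.

\medskip
\noindent\textbf{Nonlinear functionals from few copies.}
\citet{du} estimate \(\tr(X\rho^2)\) at the purity rate in \(d\).
\citet{liu} determines the single-copy complexity of every moment and proves an \(\Omega(d^{1-1/t})\) bound for \emph{nonadaptive} protocols.
Theorem~\ref{thm:t-lower} reaches that exponent against adaptive protocols with a different observable.
\citet{yld} prove that \(\tr(\rho^t)\) needs \(\Omega(\sqrt d)\) copies even with joint measurements on \(t-1\) copies.
Our question parallels that of \citet{aa}, who determined the largest advantage of one quantum query over classical queries.

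\medskip
\noindent\textbf{Ingredients from earlier work.}
Our measurement is the pretty good measurement \citep{hw}, rotated by imaginary powers of the average state as in rotated recovery maps \citep{wilde,jrsww}.
The shadow moments are operator-valued forms of those in \citet{hkp}.
The regression step uses the projected linear estimator of \citet{pvy}.
The lower bound follows the many-versus-one scheme of \citet{cchl}, together with a reflection argument of \citet{schechtman}.

\section{Problem Setup and Measurement Model}

All spaces are finite dimensional.
We write \(\norm\cdot\) for the operator norm and \(\Fnorm\cdot\) for the Frobenius norm.
The letters \(c,C\) denote positive universal constants, and \(\widetilde O,\widetilde\Theta\) hide powers of \(\log d\).

If \(X\) acts on a tensor factor \(B\) of the space of \(M\), the \emph{contraction} of \(M\) with \(X\) is
\[
M[X]:=\tr_B\bigl(M(I\otimes X)\bigr).
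\]
We use the same notation for rectangular maps \(M:V\otimes B\to U\otimes B\), and \(M^2[X]\) means \((M^2)[X]\).
Contraction with a positive operator preserves the semidefinite order.
For a state \(\sigma\), we have \(\norm{M[\sigma]}\le\norm M\) and \(M[\sigma]^\dagger M[\sigma]\preceq(M^\dagger M)[\sigma]\).
Identity factors in products are often omitted.

\subsection{Single-Copy Protocols and Reset Memory}

A \emph{single-copy protocol} applies a POVM to one fresh copy at a time.
Each POVM may depend on a random seed and all earlier outcomes.
When two unknown states are available, the choice of state may depend on them as well.
The protocol is \emph{nonadaptive} if all these choices depend on the seed alone.

In the \emph{two-copy reset model} \citep{gong,source}, copies are processed in pairs.
An instrument on the first copy produces a classical outcome and a register of dimension at most \(r\).
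That register is then measured together with the second copy, and only classical data pass to the next pair.
Single-copy protocols are the case \(r=1\).

\subsection{Estimation Problems}

An \emph{observable} \(W\) is a known Hermitian operator with \(\norm W\le1\).
A protocol \emph{estimates} a quantity to error \(\eps\) if, on every input, its output is within \(\eps\) of that quantity with probability at least \(3/4\).
Copy budgets are deterministic, and classical computation is free.
Let \(N_2(d,r,\eps)\) be the maximum, over two-copy observables \(W\), of the least budget for estimating \(\tr(W\rho^{\otimes2})\) to error \(\eps\) in the reset model.

\subsection{Shadows and Matrix Concentration}

The uniform POVM on \(\CC^d\) has effects \(d\ketbra uu\dd u\), where \(\mathrm du\) is the uniform probability measure on unit vectors.
Put \(S_u=(d+1)\ketbra uu-I\).
An \emph{\(n\)-copy shadow} \(\widehat\rho\) is the average of \(S_u\) over \(n\) outcomes on copies of \(\rho\).
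It has trace one.

\begin{lemma}[Shadow moments]\label{lem:shadow}
Let \(M\) be Hermitian on \(\CC^d\otimes B\).
Put \(M^\circ=M-I\otimes M[I/d]\) and \(D=(M^\circ)^2[I]\), with contractions on the first factor.
Then \(D\preceq M^2[I]\), and
\begin{equation}\label{eq:shadow-operator}
\int d\ketbra uu\otimes M[S_u]\dd u=M,\qquad
\int d\ketbra uu\otimes\bigl(M^\circ[S_u]\bigr)^2\dd u\preceq2I\otimes D+(M^\circ)^2.
\end{equation}
An \(n\)-copy shadow satisfies \(\E M[\widehat\rho]=M[\rho]\) and
\begin{equation}\label{eq:shadow}
\E\bigl(M[\widehat\rho-\rho]\bigr)^2\preceq\frac3nM^2[I],\qquad
\E\bigl(M[\widehat\rho]\bigr)^2\preceq M^2[\rho+3I/n].
\end{equation}
\end{lemma}

Appendix~\ref{app:shadow} gives the calculation.
We also use three inequalities from \citet{tropp}.
\begin{itemize}[leftmargin=*]
\item \emph{Chernoff.}
If \(X_1,\ldots,X_n\) are independent \(p\times p\) matrices with \(0\preceq X_i\preceq bI\) and \(\E X_i=I\), then \(\frac1n\sum_iX_i\succeq I/2\) except with probability at most \(pe^{-n/(8b)}\).
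\item \emph{Bernstein.}
If \(X_1,\ldots,X_n\) are independent centered \(p\times q\) matrices with \(\norm{X_i}\le b\) and \(\|\E X_iX_i^\dagger\|,\|\E X_i^\dagger X_i\|\le v\), then \(\|\frac1n\sum_iX_i\|\le\alpha\) except with probability at most \((p+q)\exp(-n\alpha^2/(2v+2b\alpha/3))\).
\item \emph{Matrix series.}
For Hermitian \(p\times p\) matrices \(A_i\) and independent standard Gaussians or uniform signs \(g_i\), we have \(\Pr(\|\sum_ig_iA_i\|\ge s)\le2pe^{-s^2/(2v)}\), where \(v=\|\sum_iA_i^2\|\).
In particular, \((\E\|\sum_ig_iA_i\|^4)^{1/4}\le C\sqrt{v\log(2p)}\).
\end{itemize}

\section{Two-Copy Observables}

\subsection{Worst-Case Sample Complexity}

\begin{theorem}[Single-copy estimation of every bipartite observable]\label{thm:two-source}
Let \(A\) have dimension \(d\ge2\), let \(B\) have any finite dimension, and let \(W\) be an observable on \(A\otimes B\).
For \(0<\eps\le1\), there is a single-copy protocol that estimates \(\tr(W(\rho\otimes\sigma))\) to error \(\eps\) using at most \(C\sqrt d\,\log^6(2d)/\eps^2\) copies of \(\rho\) and \(\sigma\) in total.
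\end{theorem}

\begin{theorem}[Memory tradeoff]\label{thm:complexity}
There is a universal \(\eps_0>0\) such that, for powers of two \(d\ge2\) and \(1\le r\le d\), and for \(0<\eps\le\eps_0\),
\[
c\,R_{d,r}(\eps)\le N_2(d,r,\eps)\le\frac C{\eps^2}\min\left\{\sqrt d\,\log^6(2d),\ \frac dr\right\}.
\]
Thus \(N_2(d,r,\eps)=\widetilde\Theta(\min\{\sqrt d,d/r\})\) for fixed \(\eps\).
For \(r\ge\sqrt d/\eps\), we have \(N_2(d,r,\eps)=\Theta(d/(r\eps^2))\).
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}, assuming Theorem~\ref{thm:two-source}]
Theorem~1 of \citet{source} states that, in this parameter range, purity estimation in the reset model requires \(cR_{d,r}(\eps)\) copies, even in worst-case expectation.
Taking \(W\) to be SWAP gives the lower bound.
The first upper bound is Theorem~\ref{thm:two-source} with \(\sigma=\rho\).

For the second, factor the first copy as \(\CC^{d/r}\otimes\CC^r\).
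Apply the uniform POVM to \(\CC^{d/r}\), obtaining \(u\), and retain \(\CC^r\).
Measure \(W[S_u]\) on the register and the second copy.
By Equation~\eqref{eq:shadow-operator} in dimension \(d/r\), the outcome has mean \(\tr(W\rho^{\otimes2})\).
Since \(\norm{W[S_u]-W^\circ[S_u]}\le1\), \(\norm D\le d/r\), and \(\norm{W^\circ}\le2\), its second moment is at most \(2+2(2d/r+4)\).
Averaging over \(Cd/(r\eps^2)\) pairs and applying Chebyshev's inequality completes the proof.
\end{proof}

\noindent\textbf{The value of one more copy.}
Theorem~\ref{thm:two-source} does not depend on \(\dim B\), so we may take \(\sigma=\rho^{\otimes(t-1)}\).
Every \(t\)-copy observable can therefore be estimated from \(\widetilde O(t\sqrt d/\eps^2)\) copies by measuring at most \(t-1\) at a time.
For fixed \(t\), the \(\Omega(\sqrt d)\) separation of \citet{yld} is thus the largest that any observable can give, up to logarithms.

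\subsection{Upper Bound with Adaptive Single-Copy Measurements}

\subsubsection{Decomposition of the Observable}

Put \(L=\lfloor\log_2d\rfloor+1\).
The following lemma uses only copies of \(\sigma\), and its conclusion does not involve \(\rho\).

\begin{lemma}[Learned decomposition]\label{lem:decomposition}
Let \(W\) be as in Theorem~\ref{thm:two-source}, let \(\mu\) be a finitely supported prior on states of \(B\), and let \(k\ge480L^3\) and \(0<\eps\le1\).
A single-copy protocol using at most \(CkL^8/\eps^2\) copies of \(\sigma\sim\mu\) outputs Hermitian operators \(Z\) on \(A\) and \(R\) on \(A\otimes B\) such that, with probability at least \(19/20\),
\begin{gather*}
\norm{W[\sigma]-Z-R[\sigma]}\le\eps,\qquad\norm Z\le3L,\qquad\Fnorm{R[\sigma]}^2\le CL^4d/k,\\
\tr\bigl(R^2[\sigma]\bigr)\le CL^6d,\qquad\norm{R^2[\sigma]}\le CL^7k.
\end{gather*}
The probability is over \(\sigma\) and the measurement outcomes.
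\end{lemma}

We build \(Z\) and \(R\) from rectangular blocks of \(W\).
In the next two subsections, \(U\) and \(V\) have dimensions \(p,q\in\{1,\ldots,d\}\), and \(M:V\otimes B\to U\otimes B\) satisfies \(\norm M\le1\).

\subsubsection{A Variational Splitting}

Let \(\clip(X)\) be the matrix obtained by replacing each singular value \(s\) of \(X\) with \(\min\{s,5\}\).
It is the point nearest to \(X\), in Frobenius norm, in the operator norm ball of radius \(5\).

\begin{proposition}[Variational splitting]\label{prop:split}
For every finitely supported prior \(\mu\) and every \(k\ge1\), there are a POVM \(F\) on \(B\) and matrices \(Y(y):V\to U\), indexed by its outcomes, with the following properties.
Put
\[
K=\int Y(y)\otimes F(\mathrm dy),\qquad R_0=M-K.
\]
Then \(\norm{Y(y)}\le5k\) for all \(y\).
If \(\sigma\sim\mu\) and \(y\) is the outcome of \(F\) on \(\sigma\), then
\begin{gather}
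\E\Fnorm{Y(y)}^2\le k\min\{p,q\},\qquad
\E\Fnorm{\clip(R_0[\sigma])}^2\le\frac{\max\{p,q\}}k,\label{eq:split-main}\\
\E\Bigl(\tr\bigl((R_0^\dagger R_0)[\sigma]\bigr)+\tr\bigl((R_0R_0^\dagger)[\sigma]\bigr)\Bigr)\le2d.\label{eq:split-energy}
\end{gather}
\end{proposition}

\begin{proof}
Let the prior give mass \(\mu_j>0\) to \(\sigma_j\), and put \(\bar\sigma=\sum_j\mu_j\sigma_j\).
Assume first that \(\bar\sigma\) is invertible, with eigenvalues \(\lambda_a\) and eigenvectors \(|a\rangle\).
Expand maps \(V\otimes B\to U\otimes B\) as \(T=\sum_{a,b}T_{ab}\otimes\ketbra ab\), and define
\[
\langle T,T'\rangle=\sum_{a,b}w_{ab}\tr(T_{ab}^\dagger T'_{ab}),\qquad
w_{ab}=\frac12\left(\frac{\lambda_a}p+\frac{\lambda_b}q\right).
\]
Then
\begin{equation}\label{eq:energy}
\langle T,T\rangle=\frac{\tr((TT^\dagger)[\bar\sigma])}{2p}+\frac{\tr((T^\dagger T)[\bar\sigma])}{2q},
\qquad\text{so}\qquad\langle M,M\rangle\le1.
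\end{equation}

The probability density \(\beta(s)=1/\cosh(\pi s)\) on \(\RR\) has Fourier transform \(\int e^{is\xi}\beta(s)\dd s=1/\cosh(\xi/2)\).
Taking \(\xi=\log(q\lambda_a/(p\lambda_b))\) gives
\begin{equation}\label{eq:sech}
\frac1{w_{ab}}=\sqrt{pq}\int(q/p)^{is}\lambda_a^{-1/2+is}\lambda_b^{-1/2-is}\beta(s)\dd s.
\end{equation}
Let \(F\) have outcomes \(y=(j,s)\) and effects
\[
F(j,\mathrm ds)=\mu_j\,\bar\sigma^{-1/2+is}\sigma_j\,\bar\sigma^{-1/2-is}\beta(s)\dd s.
\]
These effects are positive and sum to \(I\).
On the average state \(\bar\sigma\), the label \(j\) has law \(\mu\).

For a family \(H=(H_j)\) of maps \(V\to U\), put \(Y(j,s)=(q/p)^{is}H_j\), and write \(K(H)\) for the resulting \(K\).
Equation~\eqref{eq:sech} gives \(K(H)_{ab}=\sum_j\mu_j(\sigma_j)_{ab}H_j/(\sqrt{pq}\,w_{ab})\).
Since \(T[\sigma]=\sum_{a,b}T_{ab}\,\overline{\sigma_{ab}}\), we obtain
\begin{equation}\label{eq:adjoint}
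\langle K(H),T\rangle=\frac1{\sqrt{pq}}\sum_j\mu_j\tr\bigl(H_j^\dagger T[\sigma_j]\bigr)\qquad\text{for every }T.
\end{equation}
In other words, \(H\mapsto K(H)\) is the adjoint of contraction with the states of the prior.

Set \(\kappa=k\sqrt{\min\{p,q\}/\max\{p,q\}}\le k\).
Over the compact convex set where all \(\norm{H_j}\le5\kappa\), let \(H\) minimize
\[
\Psi(H)=\langle M-K(H),M-K(H)\rangle+\frac1{\kappa\sqrt{pq}}\sum_j\mu_j\Fnorm{H_j}^2.
\]
By Equation~\eqref{eq:adjoint}, the gradient of \(\Psi\) in \(H_j\) is a positive multiple of \(H_j-\kappa R_0[\sigma_j]\).
First-order optimality therefore says that \(H_j\) is the feasible point nearest to \(\kappa R_0[\sigma_j]\).
That is,
\begin{equation}\label{eq:optimality}
H_j=\kappa\clip(R_0[\sigma_j]).
\end{equation}
Also \(\Psi(H)\le\Psi(0)\le1\).
The first term of \(\Psi\), with Equation~\eqref{eq:energy}, gives Equation~\eqref{eq:split-energy}.
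The second gives \(\sum_j\mu_j\Fnorm{H_j}^2\le\kappa\sqrt{pq}=k\min\{p,q\}\).
Dividing this by \(\kappa^2\) and using Equation~\eqref{eq:optimality} proves the remaining bound.

If \(\bar\sigma\) is singular, define \(F\) on its support, which contains the support of every \(\sigma_j\).
Add the projector onto the kernel as one more outcome, with \(Y=0\).
The form \(\langle\cdot,\cdot\rangle\) is then positive semidefinite, Equations~\eqref{eq:energy} and~\eqref{eq:adjoint} still hold, and the argument is unchanged.
\end{proof}

\subsubsection{From Average Bounds to Operator Norm Bounds}

On a fixed state \(\sigma\), the matrix \(Y(y)\) is an unbiased estimator of \(M[\sigma]-R_0[\sigma]\).
Proposition~\ref{prop:split} controls only the trace of its variance, and only the clipped remainder.
Deleting a small fraction of the rows and columns repairs both defects.

\begin{lemma}[One block]\label{lem:block}
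Let \(\mu\) be a finitely supported prior, let \(\alpha,\gamma,\delta\in(0,1]\), and let \(k\ge1/(\gamma\delta)\).
A single-copy protocol using at most \(Ck\log(2d/\delta)/(\gamma\delta\alpha^2)\) copies of \(\sigma\sim\mu\) outputs orthogonal projectors \(P\) on \(U\) and \(Q\) on \(V\), a map \(Z=PZQ\) from \(V\) to \(U\), and a map \(R=PRQ\) from \(V\otimes B\) to \(U\otimes B\).
With probability at least \(1-6\delta\):
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=0pt]
\item \(\rank(I-P)\le2\gamma p\) and \(\rank(I-Q)\le2\gamma q\);
\item \(\norm{PM[\sigma]Q-Z-R[\sigma]}\le\alpha\) and \(\norm Z\le3\);
\item \(\Fnorm{R[\sigma]}^2\le d/(k\delta)\);
\item both \((R^\dagger R)[\sigma]\) and \((RR^\dagger)[\sigma]\) have trace at most \(2d/\delta\) and norm at most \(8k/(\gamma\delta)\).
\end{enumerate}
\end{lemma}

A first batch of outcomes finds the directions in which \(Y\) has high variance.
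A second batch estimates \(M[\sigma]-R_0[\sigma]\) in operator norm on the other directions.
Because \(\norm{M[\sigma]}\le1\), large singular values of \(R_0[\sigma]\) on those directions are visible in this estimate and can be deleted.
Appendix~\ref{app:block} proves the lemma.
Appendix~\ref{app:decomposition} covers \(W\) by at most \(L^2\) such blocks and proves Lemma~\ref{lem:decomposition}.

\subsubsection{From the Decomposition to Estimation}

\begin{proof}[Proof of Theorem~\ref{thm:two-source}]
It suffices to achieve error \(3\eps\).
Suppose first that \((\rho,\sigma)\) has a known, finitely supported prior.
Apply Lemma~\ref{lem:decomposition} to the marginal law of \(\sigma\), with \(k=\max\{\sqrt d/L^2,480L^3\}\).
Since \(L^5\le C\sqrt d\), we have \(k\le C\sqrt d/L^2\), and this stage uses at most \(C\sqrt dL^6/\eps^2\) copies.

Next, using fresh copies throughout, do the following.
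Measure \(Z\) on \(n\) copies of \(\rho\).
Form an \(n\)-copy shadow \(\widehat\rho\), and measure the Hermitian operator \(R[\widehat\rho]\) on \(n\) copies of \(\sigma\).
Output the sum of the two sample means.

Condition on \(\rho,\sigma,Z,R\), and assume the conclusion of Lemma~\ref{lem:decomposition}.
The output has mean \(\tr(\rho(Z+R[\sigma]))\), which is within \(\eps\) of the target.
By the law of total variance and Equation~\eqref{eq:shadow}, its variance is at most
\begin{align*}
&\frac{\norm Z^2}n+\operatorname{Var}\bigl(\tr(\widehat\rho\,R[\sigma])\bigr)+\frac1n\E\tr\bigl(\sigma(R[\widehat\rho])^2\bigr)\\
&\qquad\le\frac{9L^2}n+\frac{3\Fnorm{R[\sigma]}^2}n+\frac{\norm{R^2[\sigma]}}n+\frac{3\tr(R^2[\sigma])}{n^2}
\le C\left(\frac{\sqrt dL^6}n+\frac{dL^6}{n^2}\right).
\end{align*}
For \(n=\lceil C'\sqrt dL^6/\eps^2\rceil\) with \(C'\) large, this is at most \(\eps^2/20\).
By Chebyshev's inequality, the error is at most \(2\eps\) with overall probability at least \(9/10\).
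The total budget \(N\) does not depend on the prior.

To remove the prior, put \(\zeta=\min\{\eps/2,1/(10N)\}\).
Choose a finite set \(\mathcal N\) of pairs such that every pair of states is within trace norm \(\zeta\), in each coordinate, of a member of \(\mathcal N\).
Associate to each protocol with budget \(N\) the vector in \([0,1]^{\mathcal N}\) of its probabilities of having error at most \(2\eps\).
Protocols can be mixed at random, so these vectors form a convex set.
We have shown that, for every prior on \(\mathcal N\), some vector in this set has average at least \(9/10\).
The minimax theorem, applied to the closure of the set, gives one protocol whose coordinates are all at least \(17/20\).

Any protocol with budget \(N\) is a measurement on \(\rho^{\otimes N}\otimes\sigma^{\otimes N}\).
Replacing a pair by its neighbor in \(\mathcal N\) thus changes the output law by at most \(N\zeta\le1/10\) in total variation.
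It changes the target by at most \(2\zeta\le\eps\).
Hence the error is at most \(3\eps\) with probability at least \(3/4\), for every pair of states.
\end{proof}

\section{Multi-Copy Observables}

\subsection{Upper Bound}

\begin{theorem}[Sublinear upper bound]\label{thm:t-upper}
For each \(t\ge2\) there is a constant \(C_t\) with the following property.
For \(d\ge2\), \(0<\eps\le1\), and every observable \(W\) on \((\CC^d)^{\otimes t}\), a single-copy protocol estimates \(\tr(W\rho^{\otimes t})\) to error \(\eps\) using at most
\[
C_t\left(d^{\,1-\frac1{2t-1}}\left(\frac{\log(2d)}{\eps^2}\right)^{\frac2{2t-1}}+\frac{\log^2(2d)}{\eps^4}\right)
\]
copies.
\end{theorem}

The proof is an induction on the number of copies, applied to operator-valued observables.
The inductive estimates center \(W\) in every proper subset of the copies.
Each substitution of a shadow then multiplies the mean squared error by \(O(1+d/n)\), starting from a regression error of \(\widetilde O(n^{-1/2})\).
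Appendix~\ref{app:t-upper} gives the details.

\subsection{Lower Bound}

\begin{theorem}[Adaptive lower bound]\label{thm:t-lower}
For all \(t\ge2\) and \(d\ge4\), there is a projector \(W\) on \((\CC^d)^{\otimes t}\) such that every single-copy protocol estimating \(\tr(W\rho^{\otimes t})\) to error \(1/5\) uses at least \(c\,d^{1-1/t}/\sqrt t\) copies.
\end{theorem}

The same random subspaces show that Theorem~\ref{thm:two-source} cannot be achieved without adaptation.

\begin{proposition}[Adaptivity is necessary]\label{prop:nonadaptive}
For \(d\ge4\), there is a projector \(W\) on \(\CC^d\otimes\CC^d\) such that every nonadaptive single-copy protocol estimating \(\tr(W(\rho\otimes\sigma))\) to error \(1/5\) uses at least \(cd\) copies.
\end{proposition}

Both statements are proved in Appendix~\ref{app:lower}.

\section{Discussion}

Three questions remain open.
First, for \(r<\sqrt d/\eps\), the two sides of Theorem~\ref{thm:complexity} differ by a factor of up to \(\widetilde O(1/\eps)\).
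We do not know whether the full purity rate \(R_{d,r}(\eps)\) holds for every observable.
Second, for \(t\ge3\) we locate the worst-case exponent only within \([1-1/t,\,1-1/(2t-1)]\).
For \(t=2\), the lower endpoint is correct.
Third, Theorem~\ref{thm:two-source} concerns samples alone.
Its protocol comes from a minimax argument, and we give no bound on its running time.

\section{Conclusion}

At small constant error, the memory tradeoff for purity is also the worst-case tradeoff for all two-copy observables, up to logarithmic factors.
The proof replaces the symmetry of the SWAP operator with a decomposition learned from measurement outcomes.
For any fixed number \(t\) of copies, single-copy estimation remains sublinear in the dimension, with worst-case exponent \(1-\Theta(1/t)\).

\section*{AI Use Statement}
This manuscript, including its proofs, was written by an AI system.

\clearpage
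\appendix

\section{Two-Copy Observables: Upper Bound}

\subsection{Proof of Lemma~\ref{lem:shadow}}\label{app:shadow}

Write \(M^\circ=\sum_{a,b}\ketbra ab\otimes M_{ab}\).
Then \(M_{ab}^\dagger=M_{ba}\), \(\sum_aM_{aa}=0\), and
\[
D=\sum_{a,b}M_{ab}M_{ba}=M^2[I]-d\,(M[I/d])^2\preceq M^2[I].
\]
Moreover, \(M[S_u]=M[I/d]+M^\circ[S_u]\) and \(M^\circ[S_u]=(d+1)\sum_{a,b}\bar u_au_bM_{ab}\).
The \(m\)-th Haar moment of \(\ketbra uu\) is the sum of all permutations of \(m\) factors, divided by \(d(d+1)\cdots(d+m-1)\).
The case \(m=2\) gives the identity in Equation~\eqref{eq:shadow-operator}.
For \(m=3\), every term containing \(\sum_aM_{aa}\) vanishes, and the second integral equals
\[
\frac{d+1}{d+2}\bigl(I\otimes D+(M^\circ)^2+\Theta\bigr),\qquad
\Theta=\sum_{a,b,e}\ketbra eb\otimes M_{ab}M_{ea}.
\]
For \(v=\sum_e|e\rangle\otimes v_e\), the Cauchy inequality gives
\[
\langle v,\Theta v\rangle=\sum_{a,b,e}\langle M_{ba}v_e,M_{ea}v_b\rangle\le\sum_{a,b,e}\norm{M_{ba}v_e}^2=\langle v,(I\otimes D)v\rangle.
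\]
This proves Equation~\eqref{eq:shadow-operator}.

Contracting with \(\rho\preceq I\) shows that one outcome satisfies \(\E M[S_u]=M[\rho]\) and \(\E(M^\circ[S_u])^2\preceq3D\).
The matrix variance of \(M[S_u]\) is therefore at most \(3D\), and averaging \(n\) independent outcomes divides it by \(n\).
Adding \((M[\rho])^2\preceq M^2[\rho]\) gives the last inequality.\qed

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

Take \(F,Y,K,R_0\) from Proposition~\ref{prop:split}.
Put \(v=k/(\gamma\delta)\) and \(n=\lceil Cv\log(2d/\delta)/\alpha^2\rceil\), with \(C\) large.
Measure \(F\) on two batches of \(n\) copies.
Write \(\E_\sigma\) for the expectation over one outcome given \(\sigma\), and define
\[
\Sigma_1=\E_\sigma YY^\dagger,\qquad\Sigma_2=\E_\sigma Y^\dagger Y.
\]
Let \(\widehat\Sigma_1,\widehat\Sigma_2\) be their empirical versions from the first batch.
By Proposition~\ref{prop:split} and Markov's inequality, the following three bounds hold together with probability at least \(1-3\delta\):
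\begin{gather}
\tr\widehat\Sigma_1=\tr\widehat\Sigma_2\le k\min\{p,q\}/\delta,\label{eq:m1}\\
\Fnorm{\clip(R_0[\sigma])}^2\le\max\{p,q\}/(k\delta),\label{eq:m2}\\
\tr\bigl((R_0^\dagger R_0)[\sigma]\bigr)+\tr\bigl((R_0R_0^\dagger)[\sigma]\bigr)\le2d/\delta.\label{eq:m3}
\end{gather}

\medskip\noindent\textbf{Removing directions of high variance.}
Fix \(\sigma\) and put \(G=\Sigma_1+kI\).
The positive matrix \(G^{-1/2}(YY^\dagger+kI)G^{-1/2}\) has mean \(I\) and norm at most \((25k^2+k)/k\le26k\).
By the matrix Chernoff bound, \(\widehat\Sigma_1+kI\succeq G/2\) except with probability at most \(\delta\).
The same argument applies to \(\Sigma_2\).
Except with probability \(2\delta\), we thus have
\[
\Sigma_1\preceq2\widehat\Sigma_1+kI,\qquad\Sigma_2\preceq2\widehat\Sigma_2+kI.
\]
Let \(P_0\) and \(Q_0\) be the spectral projectors of \(\widehat\Sigma_1\) and \(\widehat\Sigma_2\) for eigenvalues at most \(v\).
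By Equation~\eqref{eq:m1}, each deletes at most \(\gamma\min\{p,q\}\) dimensions.
Furthermore,
\begin{equation}\label{eq:variance-cut}
\norm{P_0\Sigma_1P_0}\le3v,\qquad\norm{Q_0\Sigma_2Q_0}\le3v.
\end{equation}

\medskip\noindent\textbf{Estimating in operator norm.}
Let \(Z_0\) be the mean of \(P_0YQ_0\) over the second batch.
Given \(\sigma\) and the first batch, its summands are independent and have mean \(P_0K[\sigma]Q_0\).
After centering, they have norm at most \(10k\), and both variance parameters are at most \(3v\) by Equation~\eqref{eq:variance-cut}.
The matrix Bernstein bound shows that, except with probability \(\delta\),
\begin{equation}\label{eq:bernstein}
\norm{P_0M[\sigma]Q_0-Z_0-P_0R_0[\sigma]Q_0}\le\alpha.
\end{equation}
The failure probabilities sum to at most \(6\delta\).
From now on, assume that all of the above bounds hold.

\medskip\noindent\textbf{Removing large singular values.}
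Write \(s_i(\cdot)\) for the \(i\)-th largest singular value.
Equation~\eqref{eq:bernstein} gives \(\norm{Z_0+P_0R_0[\sigma]Q_0}\le2\).
If \(s_i(Z_0)>3\), then Weyl's inequality gives \(s_i(R_0[\sigma])\ge s_i(P_0R_0[\sigma]Q_0)>1\).
By Equation~\eqref{eq:m2}, the number of such indices is at most \(\max\{p,q\}/(k\delta)\le\gamma\max\{p,q\}\).

If \(p\ge q\), obtain \(P\) by removing the corresponding left singular vectors of \(Z_0\) from \(\ran P_0\), and set \(Q=Q_0\).
Otherwise obtain \(Q\) by removing the corresponding right singular vectors from \(\ran Q_0\), and set \(P=P_0\).
This choice depends only on observed data.
Output \(P\), \(Q\), \(Z=PZ_0Q\), and \(R=PR_0Q\).
Properties (i) and (ii) follow from the construction and Equation~\eqref{eq:bernstein}.

By (ii), \(\norm{R[\sigma]}\le5\).
Compression does not increase singular values, so \(s_i(R[\sigma])\le\min\{5,s_i(R_0[\sigma])\}\) for every \(i\).
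Equation~\eqref{eq:m2} now gives (iii).

\medskip\noindent\textbf{Second moments of the remainder.}
We have \((R^\dagger R)[\sigma]\preceq Q(R_0^\dagger R_0)[\sigma]Q\), and likewise for \(RR^\dagger\).
The trace bounds in (iv) therefore follow from Equation~\eqref{eq:m3}.
By Naimark dilation, \(PKQ\) is the compression of \(\int PY(y)Q\otimes\widetilde F(\mathrm dy)\) for a projection-valued measure \(\widetilde F\).
Consequently,
\[
(PKQ)^\dagger(PKQ)\preceq\int QY(y)^\dagger Y(y)Q\otimes F(\mathrm dy).
\]
Since \(R=PMQ-PKQ\) and \(Q\preceq Q_0\), we obtain
\[
\norm{(R^\dagger R)[\sigma]}\le2+2\norm{Q\Sigma_2Q}\le2+6v\le8v.
\]
The bound for \(RR^\dagger\) follows in the same way from \(P\Sigma_1P\).\qed

\subsection{Proof of Lemma~\ref{lem:decomposition}}\label{app:decomposition}

Set \(\gamma=1/(4L)\), \(\delta=1/(120L^2)\), and \(\alpha=\eps/L\), so that \(k\ge1/(\gamma\delta)\).
Each call to Lemma~\ref{lem:block} below takes the current posterior of \(\sigma\) as its prior.
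Conditional on the earlier record, each call therefore fails with probability at most \(6\delta\).
If property (i) fails, or the record is impossible under the prior, the protocol stops and outputs zero operators.

Start with the row space \(U_1=A\).
While \(U_i\ne0\), perform the following stage.
\begin{enumerate}[leftmargin=*]
\item Start with the column space \(V_{i1}=A\).
While \(V_{ij}\ne0\), apply Lemma~\ref{lem:block} to the block of \(W\) from \(V_{ij}\otimes B\) to \(U_i\otimes B\).
Call its output \(P_{ij},Q_{ij},Z_{ij},R_{ij}\).
Let \(V_{i,j+1}\) be the orthogonal complement of \(\ran Q_{ij}\) in \(V_{ij}\).
\item Let \(P_i\) project onto \(\bigcap_j\ran P_{ij}\).
Let \(U_{i+1}\) be the orthogonal complement of \(\ran P_i\) in \(U_i\).
\end{enumerate}
Each call at least halves the column dimension, so a stage makes at most \(L\) calls.
Then \(\dim U_{i+1}\le L\cdot2\gamma\dim U_i=\frac12\dim U_i\), so there are at most \(L\) stages.
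All calls succeed with probability at least \(1-6\delta L^2=19/20\).
The number of copies is at most
\[
L^2\cdot\frac{Ck\log(2d/\delta)}{\gamma\delta\alpha^2}\le\frac{C'kL^8}{\eps^2}.
\]

Extend all maps by zero to \(A\).
By construction, \(\sum_iP_i=I\), and \(\sum_jQ_{ij}=I\) for each \(i\).
For any family of operators \(X_{ij}\) on \(A\), it follows that
\begin{equation}\label{eq:blocks}
\Bigl\|\sum_{i,j}P_iX_{ij}Q_{ij}\Bigr\|^2\le\sum_{i,j}\norm{X_{ij}}^2,
\end{equation}
and the same inequality holds for the Frobenius norm.
Indeed, different block rows have orthogonal ranges, and the blocks within one row have orthogonal supports.

Define \(Z'=\sum_{i,j}P_iZ_{ij}\) and \(R'=\sum_{i,j}P_iR_{ij}\).
Since \(P_iP_{ij}=P_i\),
\[
W[\sigma]-Z'-R'[\sigma]=\sum_{i,j}P_i\bigl(P_{ij}W[\sigma]Q_{ij}-Z_{ij}-R_{ij}[\sigma]\bigr)Q_{ij}.
\]
Equation~\eqref{eq:blocks}, with properties (ii) and (iii), gives
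\[
\norm{W[\sigma]-Z'-R'[\sigma]}\le L\alpha=\eps,\qquad\norm{Z'}\le3L,\qquad\Fnorm{R'[\sigma]}^2\le120L^4d/k.
\]

The square roots of \(\tr((T^\dagger T)[\sigma])\) and \(\|(T^\dagger T)[\sigma]\|\) are seminorms in \(T\).
They are the Frobenius and operator norms of the map \(x\mapsto(T\otimes I)(x\otimes\psi)\), where \(\psi\) purifies \(\sigma\).
The same holds with \(TT^\dagger\), and left multiplication by \(P_i\) increases none of these four seminorms.
Property (iv) and the triangle inequality over at most \(L^2\) blocks show that \((R'^\dagger R')[\sigma]\) and \((R'R'^\dagger)[\sigma]\) have trace at most \(CL^6d\) and norm at most \(CL^7k\).

Finally, output \(Z=(Z'+Z'^\dagger)/2\) and \(R=(R'+R'^\dagger)/2\).
Since \(W[\sigma]\) is Hermitian, the triangle inequality preserves all five bounds.\qed

\section{Multi-Copy Observables: Upper Bound}\label{app:t-upper}

For Hermitian operators on a space of dimension \(m\), write \((X,X')=\tr(XX')/m\) and \(\norm X_2^2=(X,X)\).

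\subsection{Proof of Lemma~\ref{lem:contraction}}

\begin{lemma}[Learning a contraction]\label{lem:contraction}
For each \(\ell\ge1\) there is a constant \(C_\ell\) with the following property.
Let \(A\) be any finite dimensional space, let \(W\) be an observable on \(A\otimes(\CC^d)^{\otimes\ell}\), and let \(n\ge1\).
A single-copy protocol using at most \(C_\ell n\) copies of \(\rho\) outputs a Hermitian \(Z\) on \(A\) with \(\norm Z\le1\) and
\[
\E\norm{Z-W[\rho^{\otimes\ell}]}_2^2\le C_\ell\,x^{\ell-1}\eta,\qquad
x:=1+\frac dn,\quad\eta:=\frac{\log(2d)}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
We use induction on \(\ell\), and constants in this proof may depend on \(\ell\).
For \(\ell=1\), the first two steps are empty, with \(R=W\), \(\widehat\Omega=\rho\), and \(\xi=0\).
Every step uses fresh copies.
For \(S\subseteq[\ell]\), write \(M[\rho^S]\) for the contraction with \(\rho\) in all factors of \(S\).

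\medskip\noindent\textbf{Centering.}
List the nonempty proper subsets of \([\ell]\) as \(S_1,\ldots,S_m\), in order of nondecreasing size, and put \(R_0=W\).
Given \(R_{i-1}\) with \(\norm{R_{i-1}}\le2^{i-1}\), apply the induction hypothesis to \(R_{i-1}/2^{i-1}\), treating the factors outside \(S_i\) as part of \(A\).
After rescaling, this gives an estimate \(Z_i\) of \(R_{i-1}[\rho^{S_i}]\) with \(\norm{Z_i}\le2^{i-1}\).
Set \(R_i=R_{i-1}-Z_i\otimes I_{S_i}\), and finally \(R=R_m\).
Then \(\norm R\le2^m\) and
\begin{equation}\label{eq:centered-sum}
W[\rho^{\otimes\ell}]=R[\rho^{\otimes\ell}]+\sum_iZ_i[\rho^{[\ell]\setminus S_i}].
\end{equation}
The induction hypothesis estimates each term of the sum with mean squared error at most \(Cx^{\ell-1}\eta\).
It remains to estimate \(Y:=R[\rho^{\otimes\ell}]\).

For a set \(T\) of factors, let \(\Gamma_T\) apply the map \(M\mapsto M^\circ\) of Lemma~\ref{lem:shadow} in each factor of \(T\).
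This is an orthogonal projection for \((\cdot,\cdot)\).
It annihilates every operator that acts as the identity on some factor of \(T\).
Take \(T=[\ell]\setminus S_i\).
For \(h>i\), the set \(S_h\) is not contained in \(S_i\), so it meets \(T\).
Hence \(\Gamma_T(R[\rho^{S_i}])=\Gamma_T(R_{i-1}[\rho^{S_i}]-Z_i)\), and
\begin{equation}\label{eq:centered}
\E\norm{\Gamma_T(R[\rho^{S_i}])}_2^2\le Cx^{|S_i|-1}\eta.
\end{equation}

\medskip\noindent\textbf{Substituting shadows.}
Form independent \(n\)-copy shadows \(\widehat\rho_1,\ldots,\widehat\rho_{\ell-1}\).
Put \(\widehat\Omega=\widehat\rho_1\otimes\cdots\otimes\widehat\rho_{\ell-1}\otimes\rho\) and \(\xi=R[\widehat\Omega]-Y\).
Each \(\widehat\rho_j-\rho\) is traceless, so
\[
\xi=\sum_{\emptyset\ne T\subseteq[\ell-1]}\Gamma_T\bigl(R[\rho^{[\ell]\setminus T}]\bigr)\Bigl[\bigotimes_{j\in T}(\widehat\rho_j-\rho)\Bigr].
\]
Taking the normalized trace in Equation~\eqref{eq:shadow} gives \(\E\norm{M[\widehat\rho-\rho]}_2^2\le(3d/n)\norm M_2^2\).
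Apply this once for each \(j\in T\), and then use Equation~\eqref{eq:centered}.
We obtain
\begin{equation}\label{eq:xi}
\E\norm\xi_2^2\le C\sum_Tx^{|T|}x^{\ell-|T|-1}\eta\le Cx^{\ell-1}\eta.
\end{equation}

\medskip\noindent\textbf{Regression in the last factor.}
Condition on \(R\).
Let \((E_a)\) be an orthonormal basis of the Hermitian operators on \(A\), and write \(R=\sum_aE_a\otimes B_a\).
Then \(\sum_aB_a^2=\tr_A(R^2)/\dim A\preceq\norm R^2I\).
For Hermitian \(G\) on \(A\), put \(B(G)=\sum_a(G,E_a)B_a\).
Thus \((G,R[\Omega])=\tr(B(G)\Omega)\) for every Hermitian \(\Omega\).

Draw \(G\) with independent standard Gaussian coordinates \((G,E_a)\).
Contract \(B(G)\) with the \(\ell-1\) shadows, and measure the resulting Hermitian operator on a fresh copy of \(\rho\).
Call the outcome \(b\).
Repeat this \(n\) times with independent \(G_i\) and the same shadows, and put \(\bar G=\frac1n\sum_ib_iG_i\).
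Given \(G\) and the shadows, \(b\) has mean \((G,R[\widehat\Omega])\).
Given the shadows alone, \(\bar G\) therefore has mean \(R[\widehat\Omega]\).

Applying Equation~\eqref{eq:shadow} to each shadow in turn gives
\[
\E[b^2\mid G]\le f(G):=\tr\Bigl(B(G)^2\bigl((\rho+3I/n)^{\otimes(\ell-1)}\otimes\rho\bigr)\Bigr).
\]
The function \(f\) is a nonnegative quadratic form in Gaussians, with \(\E f\le\norm R^2(3x)^{\ell-1}\).
Hence \(\E f^2\le3(\E f)^2\).
The matrix series bound gives \((\E\norm{B(G)}^4)^{1/2}\le C\log(2d)\).
By the Cauchy inequality,
\[
\E\bigl(b^2\norm{B(G)}^2\bigr)\le Cx^{\ell-1}\log(2d).
\]
Given the shadows, the matrices \(b_iB(G_i)\) are independent.
Symmetrizing with uniform signs and applying the matrix series bound once more yields
\begin{equation}\label{eq:width}
\E\bigl\|B(\bar G-R[\widehat\Omega])\bigr\|
\le\frac{C\sqrt{\log(2d)}}n\,\E\Bigl(\sum_ib_i^2\norm{B(G_i)}^2\Bigr)^{1/2}
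\le Cx^{(\ell-1)/2}\eta.
\end{equation}

Let \(\widehat Y\) be the point nearest to \(\bar G\) in the compact convex set \(\{R[\Omega]:\Omega\text{ a state on }(\CC^d)^{\otimes\ell}\}\).
This set contains \(Y\), so
\[
\|\widehat Y-Y\|_2^2\le(\bar G-Y,\widehat Y-Y)
\le\norm\xi_2\|\widehat Y-Y\|_2+2\bigl\|B(\bar G-R[\widehat\Omega])\bigr\|.
\]
The last term uses that two states differ by at most \(2\) in trace norm.
It follows that \(\|\widehat Y-Y\|_2^2\le\norm\xi_2^2+4\|B(\bar G-R[\widehat\Omega])\|\).
Equations~\eqref{eq:xi} and~\eqref{eq:width} give \(\E\|\widehat Y-Y\|_2^2\le Cx^{\ell-1}\eta\).

Add the estimates of all terms in Equation~\eqref{eq:centered-sum}, and truncate the eigenvalues of the result to \([-1,1]\).
Truncation is the projection onto a convex set containing \(W[\rho^{\otimes\ell}]\), so it cannot increase the error.
The protocol makes \(2m\) recursive calls and uses \(\ell n\) further copies.
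\end{proof}

\subsection{Proof of Theorem~\ref{thm:t-upper}}

Apply Lemma~\ref{lem:contraction} with \(A=\CC\) and \(\ell=t\).
Up to a constant depending on \(t\), the mean squared error is at most
\[
\frac{d^{t-1}\log(2d)}{n^{t-1/2}}+\frac{\log(2d)}{\sqrt n}.
\]
For \(n\) of the order stated in the theorem, the mean squared error is at most \(\eps^2/4\).
Markov's inequality gives success probability at least \(3/4\).\qed

\section{Multi-Copy Observables: Lower Bounds}\label{app:lower}

Write \(\norm\cdot_{\psi_2}\) for the subgaussian norm.
We use three standard facts \citep{vershynin}.
A \(1\)-Lipschitz function \(f\) of a uniform unit vector in \(\RR^D\) satisfies \(\norm{f-\E f}_{\psi_2}\le C/\sqrt D\).
Independent centered variables satisfy \(\|\sum_jX_j\|_{\psi_2}^2\le C\sum_j\norm{X_j}_{\psi_2}^2\).
Finally, suppose that a centered process on a subset of the ball of radius \(2\) in \(\RR^D\) has \(\norm{X_s-X_{s'}}_{\psi_2}\le a\norm{s-s'}\).
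Then Dudley's inequality gives \(\E\sup_sX_s\le Ca\sqrt D\).

\subsection{Proof of Lemma~\ref{lem:subspaces}}

\begin{lemma}[Random subspaces]\label{lem:subspaces}
For \(d\ge2\) and \(1\le m\le d\), there are projectors \(\Pi_1,\ldots,\Pi_d\) of rank \(m\) on \(\CC^d\) with the following property.
For \(0<\theta\le1\), put \(\rho_j=(1-\theta)\Pi_j/m+\theta I/d\) and \(\Lambda_j(u)=d\langle u|\rho_j|u\rangle\).
Then every unit vector \(u\) satisfies
\[
\frac1d\sum_{j=1}^d\bigl(\Lambda_j(u)-1-\log\Lambda_j(u)\bigr)\le\frac C{m\sqrt\theta}.
\]
\end{lemma}

\begin{proof}
Fix a projector \(\Pi\) of rank \(m\), and let \(\Pi_j=U_j^\dagger\Pi U_j\) for independent Haar unitaries \(U_j\).
Put \(z_j(u)=\sqrt{d/m}\,\norm{\Pi U_ju}\).
Its mean \(\bar z\) does not depend on \(j\) or \(u\).
Concentration on the sphere gives \(\norm{z_j(u)-\bar z}_{\psi_2}\le C/\sqrt m\).
Since \(\E z_j(u)^2=1\), we also have \(0\le1-\bar z\le1-\bar z^2\le C/m\).

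Next we bound increments.
Given unit vectors \(u,u'\), change the phase of \(u'\) so that \(\langle u,u'\rangle\ge0\).
This preserves \(z_j(u')\) and does not increase \(\norm{u-u'}\).
The vectors \(w=(u+u')/2\) and \(h=(u-u')/2\) are now orthogonal.
Given \(U_jw\), the vector \(U_jh\) is uniform on a sphere of radius \(\norm h\) in a space of real dimension \(2d-2\ge d\).
The difference \(z_j(u)-z_j(u')\) is an odd function of \(U_jh\) with Lipschitz constant \(2\sqrt{d/m}\).
It thus has conditional mean zero, and \(\norm{z_j(u)-z_j(u')}_{\psi_2}\le C\norm{u-u'}/\sqrt m\).

For unit vectors \(u\in\CC^d\) and \(a\in\RR^d\), define \(X_{u,a}=\sum_ja_j(z_j(u)-\bar z)\).
By independence,
\[
\norm{X_{u,a}-X_{u',a'}}_{\psi_2}\le C\bigl(\norm{u-u'}+\norm{a-a'}\bigr)/\sqrt m.
\]
Dudley's inequality gives \(\E\sup_{u,a}X_{u,a}\le C\sqrt{d/m}\).
The supremum over \(a\) is the Euclidean norm of \((z_j(u)-\bar z)_j\).
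Hence some choice of projectors satisfies
\begin{equation}\label{eq:uniform-overlap}
\frac1d\sum_j(z_j(u)-1)^2\le\frac Cm\qquad\text{for every unit vector }u.
\end{equation}

For \(\Lambda>0\), the inequality \(-\log\Lambda\le2(\Lambda^{-1/2}-1)\) gives
\[
\Lambda-1-\log\Lambda\le\bigl(\sqrt\Lambda-1\bigr)^2\bigl(1+2/\sqrt\Lambda\bigr).
\]
Now \(\Lambda_j(u)=(1-\theta)z_j(u)^2+\theta\) is at least \(\theta\) and lies between \(1\) and \(z_j(u)^2\).
The right side is therefore at most \(3\theta^{-1/2}(z_j(u)-1)^2\).
Equation~\eqref{eq:uniform-overlap} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:t-lower}}

Apply Lemma~\ref{lem:subspaces} with \(m=\lfloor d^{1-1/t}/2\rfloor\ge1\) and \(\theta=1/(4t)\).
Let \(W\) project onto the span of the subspaces \((\ran\Pi_j)^{\otimes t}\).
Then
\[
\tr\bigl(W(I/d)^{\otimes t}\bigr)\le d(m/d)^t\le\frac14,\qquad
\tr\bigl(W\rho_j^{\otimes t}\bigr)\ge(1-\theta)^t\ge\frac34\quad\text{for every }j.
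\]
Consider a protocol with budget \(N\) and error \(1/5\), padded to use exactly \(N\) copies.
Refine each POVM so that all effects have rank one.
The original outcomes are recovered by discarding the extra labels.
Let \(u_i\) be the unit vector of the effect observed at step \(i\).

Write \(\mathsf P_0\) and \(\mathsf P_j\) for the laws of the record, including the seed, under \(I/d\) and \(\rho_j\).
Thresholding the output at \(1/2\) shows that their total variation distance is at least \(1/2\).
By Pinsker's inequality, the relative entropy satisfies \(\mathrm D(\mathsf P_0\Vert\mathsf P_j)\ge1/2\).

The conditional likelihood ratio at step \(i\) is \(\Lambda_j(u_i)\), and it has conditional mean one under \(\mathsf P_0\).
The law \(\mathsf P_0\) does not depend on \(j\).
The chain rule and Lemma~\ref{lem:subspaces} therefore give
\begin{equation}\label{eq:chain}
\frac12\le\frac1d\sum_j\mathrm D(\mathsf P_0\Vert\mathsf P_j)
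=\sum_{i=1}^N\E_{\mathsf P_0}\,\frac1d\sum_j\bigl(\Lambda_j(u_i)-1-\log\Lambda_j(u_i)\bigr)
\le\frac{CN\sqrt t}m.
\end{equation}
Since \(m\ge d^{1-1/t}/4\), the theorem follows.\qed

\subsection{Proof of Proposition~\ref{prop:nonadaptive}}

Apply Lemma~\ref{lem:subspaces} with \(m=\lfloor d/4\rfloor\) and \(\theta=1/4\), and put \(W=\sum_j\Pi_j\otimes\ketbra jj\).
The target is at most \(1/4\) on the pair \((I/d,\ketbra jj)\) and at least \(3/4\) on the pair \((\rho_j,\ketbra jj)\).
As above, the relative entropy between the two record laws is at least \(1/2\) for every \(j\).
Measurements of the second state contribute nothing to it.
For a nonadaptive protocol, the law of the outcomes on \(I/d\) does not depend on \(j\).
We may therefore average over \(j\) as in Equation~\eqref{eq:chain}, which gives \(1/2\le CN/m\).\qed

\end{document}
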